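# Nonlinearity and the Number of Channels:

Claude

*Autonomous unpublished manuscript*

## Three Is the Limit for Robust Separation from Every Initial Value with Monotone Nonlinearities

**Abstract.** We ask when the averaged natural gradient ICA rule separates from every nonsingular initial value, for sources with finite moments. With smooth monotone nonlinearities, chosen separately for each channel, this is possible on an open set of source distributions if and only if there are at most three channels. For any number of channels it remains possible on exceptional sources. Under boundedness and nondegeneracy conditions, learned mixtures of densities also meet a finite limit.

## 1 Introduction

The nonlinearities of an ICA algorithm decide where its equilibria lie. Xu, Cheung, Ruan and Amari [1] combined a linear channel with a cubic one. They showed that for one sub-gaussian and one super-gaussian source *every* equilibrium separates, so that no initial value fails. In principal component analysis, unequal weights achieve this in all dimensions when the eigenvalues are distinct [2]. We determine how far it extends in ICA.

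Later work found all equilibria of two cubic channels [3], characterized local stability [4, 5], and studied the local optima of kurtosis and entropy criteria [6, 7, 8]. Excluding false local minima still leaves false saddle points, which can halt an algorithm [9, 10]. The closest obstruction is due to Wei [10]: one-unit FastICA has a false fixed point between any two sources of the same stability type. It concerns a single nonlinearity, and leaves open whether different ones can avoid all false equilibria.

We show that for monotone nonlinearities and generic sources they cannot once there are four channels, even if they are designed from the true distributions. A three-channel construction shows that this is sharp. All results concern the averaged rule. The false equilibria we find may be saddles, so we do not exclude convergence from *almost* every initial value.

## 2 Problem and the equilibria of the ICA scheme

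The sources $s_1,\dots,s_n$ are independent, with mean zero, variance one and all moments finite. Distributions are said to converge if they converge weakly and all their moments converge. With mixing matrix $A$ and de-mixing matrix $W$, the outputs are $y=Vs$, where $V=WA$ is nonsingular and has rows $v_i$. We call $V$ *separating* if each row has one nonzero entry.

Channel $i$ has a positive model density $g_i\propto e^{-\ell_i}$ and nonlinearity $h_i=-\ell_i'$. Each $\ell_i$ is smooth, with all derivatives of polynomial growth. Until Section 4 we assume that $h_i$ is *monotone*, meaning $\ell_i''(y)>0$ for $y\ne0$. This covers the linear, cubic and logistic choices in [1]. The cost and the averaged natural gradient rule [11] are

$$J(V)=\sum_iE\,\ell_i(v_i^Ts)-\log|\det V|,\qquad \dot V=\big(I+E[h(y)y^T]\big)V. \tag{1}$$

The equilibria are the critical points of $J$, and $J$ strictly decreases along all other trajectories. Since $\ell_i(y)\ge c|y|-C$, Hadamard's inequality shows that $J$ has compact sublevel sets in $GL(n)$.

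**Removing the scales.** For a unit vector $q$, put

$$f_i(q)=\min_{\rho>0}\{E\,\ell_i(\rho q^Ts)-\log\rho\}.$$

The second derivative in $\rho$ is positive, so the minimizer $\rho_i(q)$ is unique and smooth. Let $p_i$ be the gradient of $f_i$ on the sphere. Then

$$\rho_iE[\ell_i'(\rho_iq^Ts)\,s]=q+p_i(q). \tag{2}$$

Thus the equilibria are the matrices with rows $\rho_i(q_i)q_i$ for which

$$\big(q_i+p_i(q_i)\big)\cdot q_j=0\qquad(i\ne j). \tag{3}$$

These equations themselves force the $q_i$ to be linearly independent.

For a source $X$, let $Y$ be its positive multiple with $E[Y\ell_i'(Y)]=1$, and define

$$\kappa_i(X)=E[Y^2]\,E[\ell_i''(Y)]>0 .$$

Evaluating and differentiating (2) at a coordinate axis gives

$$p_i(\pm e_k)=0,\qquad \nabla^2f_i(\pm e_k)=\big(\kappa_i(\pm s_k)-1\big)I. \tag{4}$$

In particular, there are exactly $2^nn!$ separating equilibria. Call the system *clean* if it has no others. By compactness and descent, **the rule converges to a separating matrix from every initial value if and only if the system is clean.**

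**Regularity.** At an equilibrium $\mathrm{diag}(b_1,\dots,b_n)$, the Hessian of $J$ splits into one positive entry for each scale and one matrix

$$\begin{bmatrix}\kappa_i/b_i^2&1/(b_ib_j)\\ 1/(b_ib_j)&\kappa_j/b_j^2\end{bmatrix},\qquad \kappa_i=b_i^2E\,\ell_i''(b_is_i), \tag{5}$$

for each pair $(v_{ij},v_{ji})$; see [4]. Call the system *regular* if the Hessian is nonsingular at every separating equilibrium. Equivalently,

$$\kappa_i(\pm s_k)\,\kappa_j(\pm s_l)\ne1\quad\text{for all } i\ne j,\ k\ne l\text{ and all signs.} \tag{6}$$

**Subsystems.** Divide the channels and sources into disjoint square subsystems. Their equilibria combine into an equilibrium of the whole system, because $E[h_i(y_i)y_j]=0$ for independent centered outputs. A *block* is a subsystem with two channels and two sources. It is *mixing* if it has an equilibrium with four nonzero entries.

**Nearly linear channels.** Suppose $\ell=y^2/2+\sum_a\epsilon_ar_a$ is convex, with fixed polynomials $r_a$ and small coefficients $\epsilon_a$. By the implicit function theorem at $\rho=1$, the corresponding $f$ is smooth in $(q,\epsilon)$ up to $\epsilon=0$, and

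$$f(q)=\tfrac12+\sum_a\epsilon_aE\,r_a(q^Ts)+O(|\epsilon|^2), \tag{7}$$

together with all derivatives in $q$. We use the monic Hermite polynomials $H_m$, so that $EH_4(s_k)$ is the kurtosis. For unit $q$ they satisfy

$$H_m(q^Ts)=\sum_{m_1+\dots+m_n=m}m!\prod_k\frac{q_k^{m_k}H_{m_k}(s_k)}{m_k!}. \tag{8}$$

## 3 Nonlinearity and the Number of Channels

We consider four cases.

### (i) Two channels

Put $a_{ik}=\log\kappa_i(s_k)+\log\kappa_i(-s_k)$. The next lemma is a two-channel counterpart of Wei's observation [10].

**Lemma 1** *In a regular system, suppose that the block of channels $i,j$ and sources $k,l$ is not mixing. Then*

$$(a_{ik}+a_{jl})(a_{il}+a_{jk})<0. \tag{9}$$

**Proof** Let $u(\theta)=\cos\theta\,e_k+\sin\theta\,e_l$. By (2), the vector $u+p_i(u)$ lies in the same plane. Its angle is

$$T_i(\theta)=\theta+\arctan\frac{d}{d\theta}f_i(u(\theta)).$$

Set $T(\theta)=T_j(T_i(\theta)+\pi/2)-\pi/2$. If $T(\theta)=\theta$, then $q_i=u(\theta)$ and $q_j=u(T_i(\theta)+\pi/2)$ solve (3) for the block. If either vector is an axis, so is the other, by (3) and (4). Since the block is not mixing, the fixed points of $T$ are exactly the multiples of $\pi/2$.

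By (4), the slopes of $T$ at $0,\pi/2,\pi,3\pi/2$ are

$$\kappa_i(s_k)\kappa_j(s_l),\quad \kappa_i(s_l)\kappa_j(-s_k),\quad \kappa_i(-s_k)\kappa_j(-s_l),\quad \kappa_i(-s_l)\kappa_j(s_k).$$

These points are consecutive simple zeros of $T(\theta)-\theta$, so the logarithms of the slopes alternate in sign. The first and third logarithms add to $a_{ik}+a_{jl}$. The other two add to $a_{il}+a_{jk}$. □

### (ii) Four or more channels

The requirements of the different blocks now conflict.

**Lemma 2** *No real $4\times4$ matrix satisfies (9) for all $i\ne j$ and $k\ne l$.*

**Proof** Suppose one does. The conditions are open, so we may assume that the entries are nonzero and have distinct absolute values. The conditions are preserved by negation, transposition and permutation of rows or columns. We may therefore assume that $a_{44}$ is positive and largest in absolute value.

For $j,l\le3$ we have $a_{44}+a_{jl}>0$, and hence $a_{4l}+a_{j4}<0$. So either all three $a_{4l}$ or all three $a_{j4}$ are negative. After transposing and relabeling if necessary, the numbers $x_l=a_{4l}$ satisfy

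$$x_1<x_2<x_3<0.$$

Consider the upper left $3\times3$ matrix. For each row $j$ and columns $k\ne l$, one of $a_{jk}+x_l$ and $a_{jl}+x_k$ is positive. Thus each row has at least two positive entries. By (9), two rows cannot both be positive in the same two columns. Hence each row has exactly one negative entry, and these entries lie in different columns.

Take the row with $a_{j1}<0$. For $l=2,3$ we have $a_{j1}+x_l<0$, so $a_{jl}+x_1>0$. It follows that $a_{j2}+x_3>0$ and $a_{j3}+x_2>0$, contrary to (9). □

**THEOREM 1** *Let $n\ge4$, and let $h_1,\dots,h_n$ be any monotone nonlinearities.*

*(a) A regular system is not clean. It has at least*

$$\frac{(n!)^2}{12^n\,\lfloor n/2\rfloor!}$$

*non-separating equilibria. This is $n^{(1/2-o(1))n}$ times the number of separating ones.*

*(b) The tuples of source distributions for which the system is clean form a nowhere dense set.*

**Proof** (a) By the two lemmas, any four channels and four sources have a mixing block among their 36 blocks. By averaging, any $m\ge4$ channels and $m$ sources have at least $\binom m2^2/36$ mixing blocks.

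Choose $r=\lfloor n/2\rfloor-1$ disjoint mixing blocks in succession, and give the remaining channels one source each. This produces a non-separating equilibrium whose pattern of zeros determines the set of chosen blocks. The number of such sets is at least

$$\frac1{r!\,144^r}\left(\frac{n!}{(n-2r)!}\right)^2 .$$

Since $(n-2r)!\le6$ and $2r\le n-2$, the bound follows.

(b) If two nonlinearities are affine, their functions $f_i$ are constant. The map $T$ of Lemma 1 is then the identity, and the system is never clean.

Suppose that at most one is affine. Each $\kappa_i$ is continuous in the source distribution, so the finitely many conditions (6) are open. By (a), it suffices to show that each is dense. This follows if $\kappa_i$ can be constant on an open set only when $h_i$ is affine.

Suppose it is constant on such a set. Mixing in a small weight of $N(0,1)$, choose a distribution in the set that dominates a positive continuous density. Let $Y$ be its multiple with $E[Y\ell_i'(Y)]=1$. Take any continuous, compactly supported $\omega$ orthogonal to $1$, $y$ and $y\ell_i'(y)$.

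For small $|t|$, adding $t\omega(y)\,dy$ to the law of $Y$ gives a centered probability law that satisfies the same scale equation. Its standardization stays in the open set. Therefore

$$\Big(EY^2+t\int y^2\omega\Big)\Big(E\ell_i''(Y)+t\int\ell_i''\omega\Big)$$

is a positive constant, which forces $\int y^2\omega=0$. As $\omega$ was arbitrary, $y^2$ is a linear combination of $1$, $y$ and $y\ell_i'(y)$. Hence $\ell_i'$ is affine. □

Part (a) also holds after prewhitening, with no monotonicity assumption, whenever the separating critical points of $J$ on $O(n)$ are nondegenerate. In Lemma 1, replace $T(\theta)-\theta$ by the derivative of $J$ along the rotation of the block. Replace $\log\kappa_i(X)$ by $E[\ell_i''(X)-X\ell_i'(X)]$. The rest of the proof is unchanged.

### (iii) Three channels

Every sub-gaussian and super-gaussian pair can be extended by one source.

**THEOREM 2** *Let $s_1$ have positive kurtosis and $s_2$ negative kurtosis. There are a source $s_3$ and three odd, monotone polynomial nonlinearities of degree seven for which the system is clean. With the same nonlinearities, it is clean for all source triples whose first eight moments are sufficiently close to these.*

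**Proof** Write the two kurtoses as $\alpha$ and $-\beta$. Fix $\lambda>\max(\alpha/\beta,\beta/\alpha)$, and put $\gamma=2(\lambda+1)\max(\alpha,\beta)$. For an orthogonal matrix with rows $u,v,w$, define

$$K(q)=\alpha q_1^4-\beta q_2^4,\qquad \Psi=-\lambda K(v)-K(w)+\gamma(v_3^6-w_3^6),\qquad \Phi=K(u)+\delta\Psi .$$

The 48 signed permutation matrices are critical points of $\Phi$ on $O(3)$. We first show that, for small $\delta>0$, they are nondegenerate and there are no others.

*Locating the critical points.* On the sphere, a critical point of $K$ has a positive Lagrange multiplier if $q_1\ne0$, a negative one if $q_2\neq0$, and a zero one if $q_3\ne0$. Thus only the axes are critical. The points $\pm e_1,\pm e_2$ are nondegenerate.

Fix $u$ at an axis and rotate $v,w$. If $u=\pm e_3$, put $t=v_1^2$. Then

$$\frac{d\Psi}{dt}=-2(\lambda\alpha-\beta)t-2(\lambda\beta-\alpha)(1-t)<0 .$$

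If $u=\pm e_1$ or $\pm e_2$, put $t=v_3^2$. Then

$$\frac{d\Psi}{dt}\ge3\gamma\big(t^2+(1-t)^2\big)-\gamma>0 .$$

In each case $t$ is the squared cosine of the rotation angle. So on these circles $\Psi$ is critical only at signed permutations, and is nondegenerate there.

At a critical point of $\Phi$, we have $\nabla K(u)=O(\delta)$, and $\Psi$ is stationary under rotation of $v,w$. As $\delta\to0$, critical points can therefore accumulate only at signed permutations.

*Uniqueness near a signed permutation.* Use as coordinates the two small entries $z$ of $u$, and the entry $\varphi$ of $v$ in the column where $w$ is large.

If $u$ is near $\pm e_1$ or $\pm e_2$, the critical point equations are

$$\partial_zK+\delta\,\partial_z\Psi=0,\qquad \partial_\varphi\Psi=0.$$

Their Jacobian at $\delta=0$ is block triangular and nonsingular. This gives uniqueness and nondegeneracy in a fixed neighborhood.

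If $u$ is near $\pm e_3$, the quadratic part of $\Psi$ is one of

$$2\lambda\alpha u_1^2-2\beta u_2^2+2(\lambda\alpha-\beta)\varphi^2,\qquad 2\alpha u_1^2-2\lambda\beta u_2^2-2(\lambda\beta-\alpha)\varphi^2,$$

according as $v$ is near $\pm e_1$ or $\pm e_2$. Let $Z=u_1\partial_{u_1}-u_2\partial_{u_2}\pm\varphi\,\partial_\varphi$, with the sign of the coefficient of $\varphi^2$. In a neighborhood independent of $\delta$,

$$Z\Phi\ge4\alpha u_1^4+4\beta u_2^4+c\,\delta\,(u_1^2+u_2^2+\varphi^2),\qquad c>0.$$

So only the center is critical. Its Hessian is $\delta\nabla^2\Psi$, which is nonsingular. Fix such a small $\delta$.

*Realizing $\Phi$.* For $N>2$, let $s_3$ be symmetric, with $s_3^2=1+N$ with probability $2/(N^2+2)$ and $s_3^2=1-2/N$ otherwise. It has variance one and kurtosis zero, while $M=EH_6(s_3)\to\infty$ as $N\to\infty$. By (8),

$$EH_4(q^Ts)=K(q),\qquad M^{-1}EH_6(q^Ts)=q_3^6+O(1/M)\quad\text{in }C^2 .$$

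Take $\ell_i=y^2/2+\epsilon r_i+\epsilon^{4/3}y^8$, where

$$r_1=H_4,\qquad r_2=\delta(-\lambda H_4+\gamma H_6/M),\qquad r_3=-\delta(H_4+\gamma H_6/M).$$

We have $|r_i''|\le C(1+y^4)$ and $\epsilon y^4\le\epsilon^{1/9}(1+\epsilon^{4/3}y^6)$. Hence $\ell_i''>0$ for small $\epsilon$.

For unit rows $q_1,q_2,q_3$, rewrite (3) as six equations on $(S^2)^3$:

$$(q_i+p_i)\cdot q_j=0,\qquad \epsilon^{-1}(p_i\cdot q_j-p_j\cdot q_i)=0\qquad(i<j). \tag{10}$$

By (7), this system converges in $C^1$ on letting first $\epsilon\to0$ and then $N\to\infty$. In the limit, the first three equations cut out $O(3)$ transversally. The other three are the derivatives of $\Phi$ along the rotations of pairs of rows. The limit system thus has exactly 48 zeros, all simple.

By compactness, the same holds for (10) with $N$ large and then $\epsilon$ small. It persists under small changes of the first eight moments, on which (10) depends continuously in $C^1$. The 48 signed permutations always solve (10), so there are no other solutions. □

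### (iv) Any number of channels, on exceptional sources

Regularity cannot be dropped from Theorem 1(a). The construction borrows the idea of unequal weights from Brockett [2].

**THEOREM 3** *For every $n\ge2$ there are symmetric sources with distinct nonzero kurtoses, of any prescribed signs, with the following property. For all small $\epsilon>0$, the nonlinearities*

$$h_i(y)=-y-\epsilon^i\,r'(y),\qquad r=H_4+H_8,$$

*are monotone and the system is clean. The local minima of $J$ are exactly the equilibria whose outputs are in increasing order of kurtosis.*

**Proof** Monotonicity holds because $r''$ is bounded below. Put $\mu_k=\pm(4n)^k$ with the prescribed signs. Choose symmetric sources with

$$EH_4(s_k)=2\eta\mu_k,\qquad EH_6(s_k)=0,\qquad EH_8(s_k)=-\eta\mu_k .$$

They exist for small $\eta>0$. Indeed, add to the normal density $\eta\mu_k$ times an even polynomial restricted to $[-1,1]$, whose integrals against $H_0,H_2,H_4,H_6,H_8$ are $0,0,2,0,-1$.

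*The leading term.* With $S(t)=2t^2-t^4$, equation (8) gives

$$R(q):=E\,r(q^Ts)=\eta\sum_k\mu_kS(q_k^2)+280\eta^2\sum_{k<l}\mu_k\mu_lq_k^4q_l^4 .$$

Let $d$ be the distance from $q$ to the nearest signed axis. Let $q_k^2\ge q_l^2$ be its two largest squared coordinates, and put $\tau=1-q_k^2$. Then

$$\tau\ge d^2/2,\qquad q_k^2\ge1/n,\qquad \tau/n\le q_l^2\le\min(\tau,\tfrac12).$$

Since $S'(t)=4t(1-t^2)$, both $S'(q_k^2)$ and $S'(q_l^2)$ lie in $[3\tau/n,8\tau]$. One of $|\mu_k|,|\mu_l|$ is at least $4n$ times the other, so

$$|\mu_kS'(q_k^2)-\mu_lS'(q_l^2)|\ge4\tau .$$

The derivative of the first term of $R$ under rotation in the $(k,l)$ plane thus has size at least $8\eta\tau^{3/2}/n$. The second term has gradient $O(\eta^2d^3)$. Fix $\eta$ so small that $|\nabla R|\ge cd^3$. From now on, constants do not depend on $\epsilon$.

*The exact gradient.* Consider $\ell=y^2/2+\nu r$. The identities $H_m''=m(m-1)H_{m-2}$ and $yH_m'=H_m''+mH_m$ give

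$$E\,r''(s_k)=E[s_kr'(s_k)]=0.$$

So $\rho=\kappa=1$ at every axis.

By (7), $F_\nu=(f-\frac12)/\nu$ is smooth up to $\nu=0$, where it equals $R$. It is even in each coordinate. By this and (4), its first three derivatives in $q$ vanish at each axis. Taylor's theorem gives $|\nabla(F_\nu-R)|\le C\nu d^3$.

Moreover, $(\nabla F_\nu)_k/q_k$ is smooth, even in each coordinate, and zero at each axis. It is therefore $O(d^2)$. For small $\nu$ we obtain

$$c\nu d^3\le|p(q)|\le C\nu d^3,\qquad |p(q)_k|\le C\nu d^2|q_k| . \tag{11}$$

*Excluding mixtures.* Take a solution of (3), with unit rows $q_i$, distances $d_i$ and gains $\nu_i=\epsilon^i$. For $i\ne j$,

$$p_i\cdot q_j=-q_i\cdot q_j=p_j\cdot q_i .$$

For small $\epsilon$ the rows are thus nearly orthonormal, and $|q_i\cdot q_j|\le d_i$.

Suppose $d_i>0$. Since $p_i\perp q_i$, some $j\ne i$ satisfies

$$|p_j\cdot q_i|=|p_i\cdot q_j|\ge c\nu_id_i^3 .$$

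Let $\pm e_k$ be the axis nearest to $q_i$. Then $|(q_j)_k|\le2d_i$, and (11) gives

$$|p_j\cdot q_i|\le|(p_j)_k|+|p_j|d_i\le C\nu_jd_j^2d_i .$$

Also $|p_j\cdot q_i|\le C\nu_jd_j^3$. Consequently, for some $C\ge1$,

$$\nu_id_i^2\le C\nu_jd_j^2,\qquad \nu_id_i^3\le C\nu_jd_j^3 .$$

In particular $d_j>0$. Repeating the step $i\mapsto j$ produces a cycle of length between $2$ and $n$. Along it, each of $\nu d^2$ and $\nu d^3$ varies by a factor at most $C^n$. Hence $\nu=(\nu d^2)^3/(\nu d^3)^2$ varies by a factor at most $C^{5n}$. This is impossible when $\epsilon<C^{-5n}$, so the system is clean.

*The order.* When channel $i$ holds source $\pi(i)$, the cost is a constant plus $\eta\sum_i\epsilon^i\mu_{\pi(i)}$. The increasing order gives the global minima.

Suppose a local minimum had a pair in decreasing order. In that block, four equilibria would be local minima by sign symmetry, and the other four are global minima. Their basins would partition $GL(2)$ into eight nonempty open sets. But $GL(2)$ has only two components. □

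The results for monotone nonlinearities are collected below.

| Channels | Clean for some sources | Clean on an open set of sources |
|---|---|---|
| $2$ | yes [1] | yes [1] |
| $3$ | yes | yes (Theorem 2) |
| $\ge4$ | yes (Theorem 3) | no (Theorem 1) |

## 4 Extension to learned mixtures of densities

We now drop monotonicity. Let $\ell_i(y;\xi_i)$ depend on parameters $\xi_i\in\mathbb R^d$, learned together with $V$. The case $d=0$ is allowed. An equilibrium is now a critical point of $J$ in all variables.

Assume that $\ell_i$ is smooth, with derivatives of polynomial growth in $y$, locally uniformly in $\xi$. Assume also:

- **(A)** The function $E\ell_i(v^Ts;\xi)-\log|v|$ has compact sublevel sets in $(\mathbb R^n\setminus\{0\})\times\mathbb R^d$.
- **(B)** Some diffeomorphism $\xi\mapsto\bar\xi$ satisfies $\ell_i(-y;\bar\xi)=\ell_i(y;\xi)$.

For sources with bounded densities, these conditions hold for the logistic mixture of [1], provided a positive multiple of $|\xi|^2$ is added to $\ell_i$. Here $\xi$ consists of the weight logits, the locations and the log steepnesses. To check (A), note that the entropy of $v^Ts$ is at least $\log|v|-C$, so Gibbs' inequality bounds $\xi$ on sublevel sets. For bounded $\xi$ we have $\ell_i\ge c|y|-C$, which confines $|v|$. Negating the locations gives (B).

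A *fit* of channel $i$ to source $k$ is a critical point of $E\ell_i(bs_k;\xi)-\log b$ in $(b,\xi)$, with $b>0$. A fixed monotone nonlinearity has one fit. A fixed odd polynomial nonlinearity of degree $2m-1$ has at most $m$.

**THEOREM 4** *For every $m$ there is an $n_0(m)$ with the following property. Suppose that $n\ge n_0(m)$, that (A) and (B) hold, and that each channel has at most $m$ fits to each source. If all separating equilibria have nonsingular Hessians, then there is a non-separating equilibrium.*

**Proof** Suppose there is none. We use the following fact from Morse theory [12]. If a smooth function has compact sublevel sets and finitely many critical points, all nondegenerate, then the signs of their Hessian determinants sum to the Euler characteristic of the domain.

For a cell $z=(i,k)$, number the fits by $a$. Let $\varepsilon_z^a$ be the sign of the Hessian determinant of fit $a$, and let $\kappa_z^a=b^2E\ell_i''(bs_k;\xi)$ at that fit. The Hessian at a separating equilibrium splits into the Hessians of its fits and the matrices (5). So the fits are nondegenerate, $\sum_a\varepsilon_z^a=1$, and their number is odd.

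For cells $z,z'$ in different rows and columns, put

$$\sigma^{ab}(z,z')=\operatorname{sgn}(\kappa_z^a\kappa_{z'}^b-1),\qquad D(z,z')=\sum_{a,b}\varepsilon_z^a\varepsilon_{z'}^b\,\sigma^{ab}(z,z').$$

Then $D$ is symmetric and takes odd values. Every block has only separating equilibria. By (B), the four choices of output signs contribute equally to its Morse sum. Since $GL(2)\times\mathbb R^{2d}$ has Euler characteristic zero,

$$D\big((i,k),(j,l)\big)+D\big((i,l),(j,k)\big)=0. \tag{12}$$

Color each rectangle $i<j$, $k<l$ by the following data:

- the number of fits at $(i,k)$, with their signs $\varepsilon^a$ and $\operatorname{sgn}\kappa^a$;
- the tables $\sigma^{ab}$ of its two diagonals.

The number of colors is bounded in terms of $m$. By the product Ramsey theorem [13], for large $n$ there are five rows and five columns all of whose rectangles have one color. Keep the first four of each and number them $1,\dots,4$.

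In this array, the number of fits, $\varepsilon^a$ and $\operatorname{sgn}\kappa^a$ do not depend on the cell. For fixed $a,b$, the sign $\sigma^{ab}(z,z')$ depends only on the quadrant of $z'-z$. Write its values in cyclic order as $\sigma_{++},\sigma_{+-},\sigma_{--},\sigma_{-+}$.

We claim that none of these differs from both its neighbors. If the products $\kappa^a_z\kappa^b_{z'}$ are nonpositive, all four signs are $-1$. Otherwise all the products are positive, and we use

$$\big(\kappa^a_{(1,3)}\kappa^b_{(2,4)}\big)\big(\kappa^a_{(3,1)}\kappa^b_{(4,2)}\big)=\big(\kappa^a_{(1,3)}\kappa^b_{(4,2)}\big)\big(\kappa^a_{(3,1)}\kappa^b_{(2,4)}\big).$$

Both factors on the left have type $++$, while those on the right have types $+-$ and $-+$. The two pairs cannot lie on opposite sides of $1$. This proves the claim for $\sigma_{++}$, and reflecting the chosen cells proves it for the other three.

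The cyclic sequence is therefore constant or consists of two runs of length two. In both cases

$$\sigma_{++}+\sigma_{--}=\sigma_{+-}+\sigma_{-+}.$$

Multiply by $\varepsilon^a\varepsilon^b$ and sum over $a,b$. By the symmetry of $D$, the two terms of (12) are equal. Both must then vanish, although they are odd. □

## 5 Example

The experiment of [1] includes a beta(0.5, 0.5) source and a uniform source. After standardization, call them $s_1,s_2$. Their kurtoses are $-3/2$ and $-6/5$. For $h_1=-y$ and $h_2=-y^3$, direct calculation gives the equilibrium

$$y_1=\frac{\sqrt5\,s_1-2s_2}{3},\qquad y_2=\Big(\frac37\Big)^{1/4}\,\frac{2s_1+\sqrt5\,s_2}{3}.$$

It survives whatever third source and monotone third channel are added.

More generally, let $h_i=-\alpha_iy-\beta_iy^3$, with $\alpha_i,\beta_i\ge0$ not both zero, and take three sources of nonzero kurtosis. If two channels are linear, the system is not clean. Otherwise, choose two channels with $\beta_i>0$ and two sources whose kurtoses have the same sign. Since

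$$\kappa_i-1=\beta_i\big(3(EY^2)^2-EY^4\big),$$

all four slopes in Lemma 1 lie on the same side of $1$, and the block is mixing. So this family stops at two channels, and the terms of higher degree in Theorem 2 are needed.

## 6 Conclusion

For monotone nonlinearities, the property of separating from every initial value on an open set of sources extends from two channels to three, and no further. Beyond three, clean systems exist but must be degenerate, and regular systems have many false equilibria. Under (A), (B) and nondegeneracy, learned or non-monotone nonlinearities can escape a finite limit only if their number of fits is unbounded. Whether they can then do so remains open.
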